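# Bundle Methods Minimize Noisy Regularized Risks Exactly in Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bundle method for regularized risk minimization reaches a duality gap of $\epsilon$ in $O(1/(\lambda\epsilon))$ iterations, and this is tight in the worst case. We show that the dependence on $\epsilon$ disappears when the data contain continuous noise. Our analysis covers linear Support Vector Machines (SVMs), novelty detection, and absolute deviation, quantile and Support Vector regression. The $m$ instances may be chosen adversarially, in any dimension. Only one number per observation, its label or its scale, has to be random. The unmodified algorithm then finds the *exact* minimizer, with duality gap zero, after an expected $O(\kappa\log m+\kappa^7)$ iterations. Here $\kappa=1+\rho G^2/\lambda$, where $\rho$ bounds the noise density and $G$ the norm of the instances. We also obtain a linear rate that depends on neither the sample size nor the dimension. Lower bounds show that both the logarithm of $m$ and a polynomial dependence on $\kappa$ are necessary.

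**Keywords:** Bundle Methods, Cutting Planes, Support Vectors, Smoothed Analysis, Finite Termination

## 1. INTRODUCTION

Linear SVMs, quantile regression and many related estimators are defined by the problem

$$\underset{w\in\mathbb R^d}{\text{minimize}}\ J(w):=\frac\lambda2\|w\|^2+R(w),\qquad R(w):=\frac1m\sum_{i=1}^m l_i(w),\tag{1}$$

where $l_i$ is the convex, nonnegative loss on observation $i$. Teo, Le, Smola and Vishwanathan [19] solve (1) by a bundle method that sees the data only through values and subgradients of $R$. Each iteration costs one pass over the data, or one round of communication on a cluster. Their main theorem states that, if all subgradients have norm at most $G$, then

$$\log_2\frac{\lambda R(0)}{G^2}+\frac{8G^2}{\lambda\epsilon}-4\tag{2}$$

iterations suffice for a duality gap of $\epsilon$.

Later work established a linear rate when $R$ is smooth [17, 20]. For nonsmooth risks the order $1/\epsilon$ cannot be improved, even for linear SVMs [14, 21]. The experiments in [19] nevertheless show linear convergence on nonsmooth problems. Saha, Zhang and Vishwanathan [14] point out this discrepancy and suggest that a finer analysis is needed.

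In view of the lower bounds, such an analysis has to assume something about the data. We follow the approach of smoothed analysis [18]: the dataset is arbitrary, except that one coordinate of each observation has a bounded density. For piecewise linear scalar losses we then replace (2) by a bound that *does not depend on $\epsilon$ at all*. It is logarithmic in $m$, polynomial in $1/\lambda$, and free of the dimension and of any condition number of the data.

Section 2 recalls the algorithm, and section 3 specifies the losses and the noise. Section 4 contains the upper and lower bounds. We discuss related work and limitations in section 5. All proofs are in the appendix.

## 2. BUNDLE METHODS

Every subgradient of $R$ gives an affine lower bound on $R$, called a *cut*. Since $R\ge0$, we count the zero function as a cut, too. The method of [19] keeps all cuts and minimizes the resulting model

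$$J_t(w):=\frac\lambda2\|w\|^2+R_t(w),\qquad R_t(w):=\max\Big(0,\ \max_{1\le j\le t}\langle a_j,w\rangle+b_j\Big).$$

**Algorithm 1** Bundle Method [19]

> Set $w_0=0$.
> **for** $t=1,2,\dots$
> &emsp;Obtain $a_t\in\partial R(w_{t-1})$ and set $b_t=R(w_{t-1})-\langle a_t,w_{t-1}\rangle$.
> &emsp;Set $w_t=\operatorname{argmin}_w J_t(w)$.

Let $w^*$ minimize $J$ and let $J^*=J(w^*)$. The duality gap and the error of the lower bound are

$$\epsilon_t:=J(w_t)-J_t(w_t),\qquad \delta_t:=J^*-J_t(w_t).$$

We write $T(\epsilon)$ for the total number of indices $t\ge0$ with $\epsilon_t>\epsilon$. It bounds the stopping time at tolerance $\epsilon$, whether the gap is measured at the current iterate or at the best one so far. The following facts are standard.

**Lemma 1** *Let $R$ be $G$-Lipschitz. Then $\delta_1\le G^2/(2\lambda)$, and*

$$\tfrac\lambda2\|w_t-w^*\|^2\le\delta_t\le\epsilon_t\qquad(t\ge0),\tag{3}$$
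$$\tfrac\lambda2\|w_t-w_{t-1}\|^2\le\delta_{t-1}-\delta_t\qquad(t\ge1),\tag{4}$$
$$\epsilon_t\le\|a_{t+1}-a_t\|\,\|w_t-w_{t-1}\|\qquad(t\ge1).\tag{5}$$

In particular $\delta_t$ never increases, and $\delta_t=0$ if and only if $\epsilon_t=0$. Thus $T(0)$ is the iteration at which the algorithm has found $w^*$ and certified its optimality.

## 3. LOSS FUNCTIONS

Let $\phi:\mathbb R\to\mathbb R$ be convex, 1-Lipschitz and piecewise linear, with $\min\phi=0$ and a finite nonempty set $\mathcal K$ of kinks. We consider losses

$$l_i(w)=c_i\,\phi(f_i(w)),\qquad f_i(w):=\langle z_i,w\rangle-\tau_i.\tag{6}$$

The vectors $z_i$ are arbitrary and fixed, with $\|z_i\|\le G$. The numbers $\tau_i$ are independent, and each has a density bounded by $\rho$. They need not be identically distributed. We treat two models.

**Label noise:** Here $c_i=1$. In regression, $z_i=x_i$ is the instance and $\tau_i=y_i$ is the label. The model also covers an SVM whose target margins are perturbed.

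**Scale noise:** Here $\phi(f)=\max(0,-f)$, $\tau_i\in[1,2]$ and $c_i=1/\tau_i$. Take any classification data $(\bar x_i,y_i)$, rescale the instances to $x_i=\bar x_i/\tau_i$, and set $z_i=y_i\bar x_i$. Then (6) is the usual soft margin loss $\max(0,1-y_i\langle x_i,w\rangle)$.

Let $\Sigma$ consist of the slopes of $\phi$ together with $0$. Put $q=|\Sigma|$, and let $\sigma\le1$ be the smallest distance between two elements of $\Sigma$.

Table 1: Losses covered by the analysis.

| Loss | $\phi(f)$ | $\Sigma$ | Noise |
|---|---|---|---|
| Soft margin, novelty | $\max(0,-f)$ | $\{-1,0\}$ | scale or margin |
| Absolute deviation | $\lvert f\rvert$ | $\{-1,0,1\}$ | label |
| Quantile | $\max(pf,(p-1)f)$ | $\{p-1,0,p\}$ | label |
| $\theta$-insensitive | $\max(0,\lvert f\rvert-\theta)$ | $\{-1,0,1\}$ | label |

We make two further assumptions.

- The subgradient at $w$ is computed as $\frac1m\sum_ic_is_iz_i$ with $s_i\in\Sigma\cap\partial\phi(f_i(w))$. At a kink one may thus use either one-sided derivative, or $0$ where it is a subgradient.
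- Distinct kinks are at least $1/(\rho m)$ apart. In Table 1 this concerns only the last row, and it can always be arranged by increasing $\rho$.

## 4. CONVERGENCE

The bounds are expressed in terms of

$$\kappa:=1+\rho G^2/\lambda .$$

Throughout, $C$ denotes constants that depend only on $q$ and $\sigma$.

**Theorem 2** *In either model of section 3, for all $m$ and $d$, Algorithm 1 finds the exact minimizer of $J$ after an expected number of iterations*

$$\mathbf E\,T(0)\le C\,(\kappa\log m+\kappa^7).\tag{7}$$

*Moreover, for every $\epsilon>0$,*

$$\mathbf E\,T(\epsilon)\le C\kappa^5\log\Big(2+\frac{G^2}{\lambda\epsilon}\Big).\tag{8}$$

Like (2), the bound (8) involves neither $m$ nor $d$, but its dependence on the accuracy is exponentially better. The bound (7) removes the accuracy altogether. Counting the possible cuts would only give termination within $q^m$ steps. Both bounds allow the instances to be nearly parallel, repeated, or linearly dependent.

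**Corollary 3** *Let $(x_i,y_i)$ be drawn independently from a distribution with $\|x\|\le G$. The bounds (7) and (8) hold for the regression losses of section 3 if $y$ has a density at most $\rho$ given $x$. They hold for the soft margin loss if, given $y$ and $x/\|x\|$, the ratio $\|x\|/G$ lies in $[\frac12,1]$ and has a density at most $\rho$.*

For bounded $\kappa$ the order of (7) is optimal for Algorithm 1, and a polynomial dependence on $\kappa$ cannot be avoided.

**Proposition 4** *Let $\phi(f)=|f|$ and let the $\tau_i$ be uniform on $[0,1]$.*

*(a) If $d=1$, $z_i=1$ and $\lambda=1$, so that $\kappa=2$, then $T(0)\ge(\frac12-o(1))\log_2m$ with probability at least $\frac12$.*

*(b) If the $z_i$ are the unit vectors of $\mathbb R^m$, so that $\kappa=1+1/\lambda$, then $\mathbf E\,T(0)\ge\min(m,\kappa-1)$.*

The proof of Theorem 2 divides the iterations according to whether the gap exceeds a threshold of order $G^2/(\lambda m^2\kappa^2)$. Above the threshold, $R$ is close enough to a smooth function for a counting argument. Below it the kinks dominate, and we need three further facts.

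1. Only $O(\kappa)$ observations lie near a kink, so the active cuts correspond to grid points in a box of dimension $O(\kappa)$.
2. The noise forces nearly optimal dual solutions to be close to one another. As a result $\delta_t$ is halved within an expected $O(\kappa^5)$ steps at every scale.
3. The dual optimum stays at distance $e^{-O(\kappa^2)}$ from the proper affine subspaces spanned by grid points in its face of the box. Hence, after $O(\kappa^2)$ halvings, $\delta_t$ must be zero.

## 5. OUTLOOK AND DISCUSSION

**Related Work** The closest results are the bound (2) of [19], its extensions in [17, 20], and the lower bounds of [14, 21]. For the soft margin loss, Algorithm 1 is the cutting plane method of Joachims [7], so our results apply to that method as well. The algorithms proposed in [14, 21] use the explicit structure of the loss and need $O(1/\sqrt\epsilon)$ iterations.

In the dual, Algorithm 1 is a fully corrective Frank–Wolfe method [9]. Such methods converge linearly on polytopes [8]. The constants involve the width of the polytope, here an $m$-dimensional box, and an error bound constant of the data matrix, which may be arbitrarily poor. Our inequality (12) is in the spirit of the away-step analyses of [6, 8].

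Shalev-Shwartz and Zhang [15] observed that dual coordinate ascent speeds up when few observations lie near a kink at the optimum. Their bounds depend on the resulting counts and do not give finite termination. Shen et al. [16] use the smoothing effect of label noise to show that subgradient descent reaches statistical accuracy at a linear rate.

Smoothed analyses are available for Frank–Wolfe methods on perturbed polytopes [13, 22], for gradient methods in zero-sum games [1], and for other methods of continuous optimization [5]. We know of no earlier published bound on the exact termination of Algorithm 1 that is free of the dimension and logarithmic in the sample size.

Several of our tools are borrowed. We use the stability of regularized minimizers [3]. The change of variables in Lemma 5 resembles the analysis of objective perturbation in [4]. Lemma 6 uses the Gaussian PAC-Bayes argument of [10]. Lemma 7 is a continuous form of the isolation lemma [2, 12].

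**Extensions and Future Work** Theorem 2 requires noise, and it does not improve (2) for worst-case data. We do not expect the exponents 5 and 7 to be optimal. For small $\lambda$ and moderate accuracy, (2) remains valid and can be the smaller bound. We also assume that each quadratic program is solved exactly. Vector-valued and structured losses, and $\ell_1$ regularization, remain open.

**Summary** For a fixed regularization constant and noise level, the bundle method computes the exact SVM or quantile regression estimate in an expected $O(\log m)$ passes over the data, in any dimension. This order is tight for the method.

## A. PROOFS

PROOF LEMMA 1. Strong convexity gives $J_t(w)\ge J_t(w_t)+\frac\lambda2\|w-w_t\|^2$. Taking $w=w^*$ and using $J\ge J_t$ yields (3). The same inequality for $J_{t-1}$ at $w=w_t$, together with $J_t\ge J_{t-1}$, yields (4).

For (5), subtract $R_t(w_t)\ge R(w_{t-1})+\langle a_t,w_t-w_{t-1}\rangle$ from $R(w_t)\le R(w_{t-1})+\langle a_{t+1},w_t-w_{t-1}\rangle$. Finally, $J_1(w_1)\ge J(0)-\|a_1\|^2/(2\lambda)\ge J^*-G^2/(2\lambda)$. □

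From now on we write

$$f_i^*:=f_i(w^*),\qquad D:=\frac{G^2}{\lambda m},\qquad\text{so that }\rho mD=\kappa-1 .$$

Theorem 2 rests on five auxiliary lemmas. The first controls the joint distribution of the residuals $f_i^*$, which are not independent.

**Lemma 5** *Let $A_1,\dots,A_m\subset\mathbb R$ be fixed open sets of measure at most $\ell$, and let $U=\#\{i:f_i^*\in A_i\}$. For all $x\ge1$,*

$$\mathbf E\,x^U\le\exp\big((x-1)\rho m(\ell+2D)\big).$$

PROOF. Expand $x^U=\prod_i(1+(x-1)\mathbf 1[f_i^*\in A_i])$. It then suffices to show, for each index set $P$, that

$$\Pr(f_i^*\in A_i\text{ for all }i\in P)\le\big(\rho(\ell+2D)\big)^{|P|}.\tag{9}$$

Mollifications of $\phi$ converge uniformly to $\phi$, so by strong convexity the corresponding minimizers converge to $w^*$. Since the $A_i$ are open, Fatou's lemma reduces (9) to the case of a smooth, convex, 1-Lipschitz $\phi$. Under scale noise this $\phi$ is also nonincreasing.

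Fix $\tau_j$ for $j\notin P$, and let $F(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{j\notin P}l_j(w)$. Put $g(f,\tau)=\phi'(f)$ for label noise and $g(f,\tau)=\phi'(f)/\tau$ for scale noise. In both cases $0\le\partial_fg\le\phi''$ and $\partial_\tau g\ge0$. Optimality reads

$$\nabla F(w^*)+\frac1m\sum_{i\in P}g(f_i^*,\tau_i)\,z_i=0.\tag{10}$$

By the implicit function theorem, the map $\Phi:\tau_P\mapsto f_P^*$ is continuously differentiable.

This map is injective. Suppose that $\tau_P,\tau_P'$ give the same residuals $f_P$, with minimizers $w,w'$. Then $\langle z_i,w-w'\rangle=\tau_i-\tau_i'$, and (10) implies

$$\lambda\|w-w'\|^2\le-\frac1m\sum_{i\in P}\big(g(f_i,\tau_i)-g(f_i,\tau_i')\big)(\tau_i-\tau_i')\le0 .$$

So $w=w'$ and $\tau_P=\tau_P'$.

Let $Z$ have rows $z_i$, $i\in P$. The matrix $B=\frac1mZ(\nabla^2F)^{-1}Z^\top$ is positive semidefinite, with diagonal entries at most $D$. Let $E_1$ and $E_2$ be the diagonal matrices with entries $\partial_fg(f_i^*,\tau_i)$ and $\partial_\tau g(f_i^*,\tau_i)$. Differentiating (10) gives

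$$(I+BE_1)\,\Phi'=-(I+BE_2).$$

We have $\det(I+BE_k)=\det(I+E_k^{1/2}BE_k^{1/2})$. For $k=2$ this is at least 1. For $k=1$ it is at most $\prod_{i\in P}(1+D\phi''(f_i^*))$ by Hadamard's inequality. By a change of variables, the preimage of $\prod_{i\in P}A_i$ under $\Phi$ has volume at most

$$\prod_{i\in P}\int_{A_i}(1+D\phi''(f))\,df\le(\ell+2D)^{|P|}.$$

The density of $\tau_P$ is at most $\rho^{|P|}$, which proves (9). □

The next lemma handles the iterations in which the gap is still large.

**Lemma 6** *For all $\epsilon>0$,*

$$\mathbf E\,T(\epsilon)\le C\kappa\log\Big(2+\frac{G^2}{\lambda\epsilon}\Big)+\frac{C\kappa^2G^2}{\lambda m^2\epsilon}.$$

PROOF. Fix $\delta>0$, and set $r=\sqrt{2\delta/\lambda}$ and $\gamma=r/\sqrt\kappa$. Let $\Delta$ be the supremum of $\|a-a'\|$ over $a\in\partial R(w)$ and $a'\in\partial R(w')$ with $\|w-w^*\|\le r$ and $\|w-w'\|\le\gamma$.

Let $V(\delta)$ count the $t\ge1$ with $\delta_t\le\delta$ and $\epsilon_t>\delta/2$. All but the first of them have $\delta_{t-1}\le\delta$. By (3) and (5) they satisfy $\|w_t-w_{t-1}\|\ge\min(\gamma,\delta/(2\Delta))$. Summing (4) gives

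$$V(\delta)\le1+\kappa+\frac{8\Delta^2}{\lambda\delta}.\tag{11}$$

To bound $\Delta$, let $U(w)=\#\{i:\operatorname{dist}(f_i(w),\mathcal K)<3G\gamma\}$, and let $\xi\sim\mathcal N(0,\gamma^2I)$ be independent of the data. Observation $i$ contributes at most $2G/m$ to $\|a-a'\|$, and it contributes only if $\operatorname{dist}(f_i(w),\mathcal K)\le G\gamma$. In that case Chebyshev's inequality shows that $i$ is counted in $U(w+\xi)$ with probability at least $3/4$. Hence

$$\|a-a'\|\le\frac{8G}{3m}\,\mathbf E_\xi U(w+\xi).$$

Apply the inequality $\mathbf E_QU\le\mathrm{KL}(Q\|Q_0)+\log\mathbf E_{Q_0}e^U$ to $Q=\mathcal N(w,\gamma^2I)$ and $Q_0=\mathcal N(w^*,\gamma^2I)$. The divergence is at most $r^2/(2\gamma^2)=\kappa/2$, so

$$\Delta\le\frac{8G}{3m}\Big(\frac\kappa2+\log H\Big),\qquad H:=\mathbf E_\xi\,e^{U(w^*+\xi)}\ge1 .$$

For each fixed $\xi$, Lemma 5 applies with $\ell=6qG\gamma$. It gives $\mathbf EH\le e^{A}$ with $A=12q\rho mG\gamma+4\kappa$. Thus $\Pr(\log H>A+y)\le e^{-y}$, and $\mathbf E(\log H)^2\le(A+\sqrt2)^2$. Since $\rho G^2\gamma\le\lambda\sqrt\kappa\,r$, we obtain

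$$\mathbf E\Delta^2\le C\big(\kappa\lambda\delta+\kappa^2G^2/m^2\big).$$

By (11), $\mathbf EV(\delta)\le C(\kappa+\kappa^2G^2/(\lambda m^2\delta))$.

Now let $t\ge1$ satisfy $\epsilon_t>\epsilon$, and take the least $k\ge1$ with $\delta_t\le2^k\epsilon$. By (3) we have $\epsilon_t>2^{k-1}\epsilon$, so $t$ is counted in $V(2^k\epsilon)$. Since $\delta_t\le G^2/(2\lambda)$, only $k\le1+\log_2(2+G^2/(\lambda\epsilon))$ can occur. Summing over these $k$ proves the lemma. □

For the remaining iterations we use the dual. Let $\phi^*$ be the convex conjugate of $\phi$. Its domain is an interval in $[-1,1]$ containing $0$, and $\phi^*(0)=0$. For $s\in(\operatorname{dom}\phi^*)^m$ define

$$L(w,s):=\frac\lambda2\|w\|^2+\frac1m\sum_ic_i\big(s_if_i(w)-\phi^*(s_i)\big),\qquad\Lambda(s):=\min_wL(w,s).$$

Then $L(w,s)\le J(w)$. Every cut has the form $L(w,s)-\frac\lambda2\|w\|^2$ for a *slope vector* $s\in\Sigma^m$, and the zero cut has $s=0$.

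Choose $\beta_i\in\partial\phi(f_i^*)$ with $\lambda w^*+\frac1m\sum_ic_i\beta_iz_i=0$. Then $\Lambda(\beta)=J^*$. The width of the set of $\delta$-optimal dual points in coordinate $i$ is

$$\omega_i(\delta):=\sup\{|s_i-s_i'|:\ \Lambda(s)\ge J^*-\delta,\ \Lambda(s')\ge J^*-\delta\}.$$

**Lemma 7** *For all $i$ and all $a,\delta>0$ we have $\Pr(\omega_i(\delta)>a)\le64\rho m\delta/a^2$.*

PROOF. Fix $\tau_j$ for $j\ne i$. On $\operatorname{dom}\phi^*$ define the concave function

$$\psi(u)=\min_w\Big[\frac\lambda2\|w\|^2+\frac1m\sum_{j\ne i}l_j(w)+\frac um\langle z_i,w\rangle\Big]-\frac{\phi^*(u)}m-\frac{u\tau_i}m .$$

Only its last term depends on $\tau_i$. In both models $c_i\phi^*(s_i)=\phi^*(c_is_i)$, because either $c_i=1$ or $\phi^*$ vanishes on its domain. It follows that $\Lambda(s)\le\psi(c_is_i)\le J^*$ for all $s$.

Suppose that $\omega_i(\delta)>a$. Since $c_i\ge\frac12$ and $\psi$ is concave, $\psi$ takes values in $[J^*-\delta,J^*]$ on an interval longer than $a/2$. This interval contains two consecutive multiples $u,u'$ of $a/4$, and they satisfy $|\psi(u)-\psi(u')|\le\delta$.

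For a fixed pair, $\psi(u)-\psi(u')$ is affine in $\tau_i$ with slope $\pm a/(4m)$. The last inequality therefore has probability at most $8\rho m\delta/a$. There are at most $8/a$ such pairs in $[-1,1]$. □

The observations at a kink and near a kink are

$$S:=\{i:f_i^*\in\mathcal K\},\qquad N:=\{i:\operatorname{dist}(f_i^*,\mathcal K)<3D\}.$$

Call the sample *$\zeta$-generic* if every proper affine subspace of $\mathbb R^S$ spanned by points of $\Sigma^S$ has $\ell_\infty$ distance at least $\zeta$ from $\beta_S$. The condition is vacuous if $S$ is empty.

**Lemma 8** *For every integer $n\ge1$ and every $\zeta>0$,*

$$\Pr\big(|N|\le n\text{ and the sample is not }\zeta\text{-generic}\big)\le4\kappa n^3(2q)^nq^{n^2}\zeta .$$

PROOF. Almost surely the vectors $z_j$, $j\in S$, are linearly independent. Indeed, a dependence among them forces one of finitely many nontrivial affine relations among the $\tau_j$.

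A *pattern* records, for each $j$, the kink or the open linear piece of $\phi$ that contains $f_j^*$. It determines $S$, the kinks $k_S=f_S^*$, and $\beta_j$ for $j\notin S$. Consider a pattern for which the $z_j$, $j\in S$, are independent. Let $Z$ have these vectors as rows, and set $M=(ZZ^\top)^{-1}$ and $v=\sum_{j\notin S}c_j\beta_jz_j$. The vector $g=(c_j\beta_j)_{j\in S}$ satisfies $\lambda mw^*=-Z^\top g-v$. Since $Zw^*=\tau_S+k_S$, we get

$$g=-M\big(\lambda m(\tau_S+k_S)+Zv\big).$$

For each proper subspace in the definition of genericity, fix a hyperplane $\langle\nu,\cdot\rangle=\nu_0$ containing it, with $\|\nu\|=1$. Substituting the formula for $g$ turns

$$p:=\langle\nu,\beta_S\rangle-\nu_0=\sum_{j\in S}\nu_jg_j/c_j-\nu_0$$

into a polynomial of degree at most two in $\tau_S$.

Put $\tilde\nu_j=\nu_j/c_j$, so that $\|\tilde\nu\|\ge1$. Under label noise $\nabla p=-\lambda mM\tilde\nu$. Under scale noise $\nabla p=\operatorname{diag}(g)\nu-\lambda mM\tilde\nu$, and $g\le0$ whenever the pattern is the actual one. If $|S|\le n$, the eigenvalues of $M$ are at least $1/(nG^2)$. For the actual pattern we thus have, in both models,

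$$\langle\tilde\nu,\nabla p\rangle\le-\frac{\|\tilde\nu\|^2}{nD},\qquad\text{hence}\qquad\|\nabla p\|\ge\frac1{nD}.$$

On the event of the lemma there are therefore a subspace and an index $i\in S$ such that

$$|p|\le n\zeta\quad\text{and}\quad|\partial p/\partial\tau_i|\ge1/(n^2D).$$

Fix the pattern, the subspace, and all $\tau_j$ with $j\ne i$. As a function of $\tau_i$, the polynomial $p$ has at most two monotone pieces. So these two conditions confine $\tau_i$ to a set of measure at most $4n^3D\zeta$.

It remains to count the patterns that can occur for given $(\tau_j)_{j\ne i}$. Let $w^{(i)}$ minimize $J-l_i/m$. It does not depend on $\tau_i$. At $w^{(i)}$ the function $J$ has a subgradient of norm at most $G/m$. Hence $\|w^{(i)}-w^*\|\le G/(\lambda m)$, and $|f_j(w^{(i)})-f_j^*|\le D$ for all $j$. Define

$$N_i=\{i\}\cup\{j\ne i:\operatorname{dist}(f_j(w^{(i)}),\mathcal K)\le D\}.$$

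This set, and the pattern outside it, are determined by $(\tau_j)_{j\ne i}$. Also $S\subset N_i$, and $N_i\subset N$ when $i\in S$. So we need only consider the case $|N_i|\le n$. Then there are at most $(2q)^n$ patterns. Each has at most $q^{n^2}$ subspaces, since a proper subspace is spanned by at most $|S|$ points. A union bound over $i$, patterns and subspaces gives $m(2q)^nq^{n^2}\cdot4\rho n^3D\zeta$, and $\rho mD\le\kappa$. □

Now set

$$h:=\frac D\kappa,\qquad\epsilon_*:=\frac{\sigma\lambda h^2}{32G^2}=\frac{\sigma h}{32\kappa m}=\frac{\sigma G^2}{32\lambda m^2\kappa^2}.$$

Since $h\le1/(\rho m)$, distinct kinks are at least $h$ apart. Call iteration $t$ *late* if $0<\epsilon_t\le\epsilon_*$. The last lemma is deterministic.

**Lemma 9** *Let $n\ge\max(1,|N|)$.*

*(a) There are at most $q^{|N|}$ late iterations.*

*(b) For $0<\delta\le\epsilon_*$, the number $Y(\delta)$ of late iterations with $\delta/2<\delta_t\le\delta$ satisfies*

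$$Y(\delta)\le1+\frac{32n^3D}{\sigma^2m\delta}\sum_{i\in N}\omega_i(\delta)^2 .$$

*(c) If the sample is $\zeta$-generic with $0<\zeta\le1$, and $\omega_i(\delta)\le\sigma\zeta/(4n)$ for all $i$, then no late iteration has $\delta_t\le\delta$.*

PROOF. For $i\in N$ let $k_i$ be a kink nearest to $f_i^*$, and put $I_i=\partial\phi(k_i)$. For $i\notin N$ put $I_i=\{\beta_i\}$. These intervals have the following properties.

- The endpoints of $I_i$ lie in $\Sigma$.
- We have $\beta_i\in I_i$, and $\beta_i$ is an endpoint if $i\notin S$.
- All subgradients of $\phi$ on $(f_i^*-h/2,\,f_i^*+h/2)$ lie in $I_i$.

For $i\in N$ and $u\in I_i$ we have $\phi^*(u)=uk_i-\phi(k_i)$. Hence $L(w,\cdot)$ is affine on the box $\mathcal I=\prod_iI_i$.

If $\delta_t\le\epsilon_*$, then (3) gives $|f_i(w_t)-f_i^*|\le h/4$ for all $i$. So the cut generated at $w_t$ has its slope vector in $\mathcal I\cap\Sigma^m$, a set of at most $q^{|N|}$ points. When $\epsilon_t>0$, this cut differs from all earlier ones. This proves (a).

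Let $t$ be late. Call a slope vector $s$ *active* if its cut belongs to the model and attains $R_t(w_t)$. For such $s$,

$$\epsilon_t=\frac1m\sum_ic_i\,e_i(f_i(w_t)),\qquad e_i(f):=\phi(f)-s_if+\phi^*(s_i)\ge0 .$$

Suppose that $s_i\notin I_i$. Then $e_i$ is monotone on $(f_i^*-h/2,f_i^*+h/2)$, with slope at least $\sigma$ in absolute value. As $e_i$ is nonnegative, $e_i(f_i(w_t))\ge\sigma h/4$. This gives $\epsilon_t\ge\sigma h/(8m)>\epsilon_*$, a contradiction. So all active vectors lie in $\mathcal I$.

By optimality of $w_t$, there is a convex combination $\bar s$ of active vectors such that $w_t$ minimizes $L(\cdot,\bar s)$. Since $L$ is affine on $\mathcal I$, we have $\Lambda(\bar s)=L(w_t,\bar s)=J_t(w_t)$. In particular $|\bar s_i-\beta_i|\le\omega_i(\delta_t)$. Using $J^*=\Lambda(\beta)\le L(w_t,\beta)$, we find

$$\delta_t\le L(w_t,\beta)-L(w_t,\bar s)=\sum_{i\in N}(\beta_i-\bar s_i)\,\frac{c_i\,(f_i(w_t)-k_i)}m .$$

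Consider a positive term with $f_i(w_t)>k_i$ and $\bar s_i<\beta_i$. Some active $s$ then has $s_i\le\max I_i-\sigma$. For this $s$ we have $e_i(f_i(w_t))\ge\sigma(f_i(w_t)-k_i)$, and so $c_i(f_i(w_t)-k_i)/m\le\epsilon_t/\sigma$. The case with both signs reversed is symmetric. We conclude that

$$\delta_t\le\frac{\epsilon_t}\sigma\sum_{i\in N}\omega_i(\delta_t).\tag{12}$$

To prove (b), let $W=\sum_{i\in N}\omega_i(\delta)$. All but the first of the iterations counted in $Y(\delta)$ have $\delta_{t-1}\le\delta$. For these, the slope vectors at $w_{t-1}$ and $w_t$ agree outside $N$, so $\|a_{t+1}-a_t\|\le2Gn/m$. By (12), $\epsilon_t\ge\sigma\delta/(2W)$. Now (4) and (5) give

$$\delta_{t-1}-\delta_t\ge\frac\lambda2\Big(\frac{\sigma\delta m}{4GnW}\Big)^2=\frac{\sigma^2m\delta^2}{32n^2DW^2}.$$

These decrements sum to at most $\delta$, and $W^2\le n\sum_{i\in N}\omega_i(\delta)^2$. This proves (b).

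For (c), suppose that $t$ is late and $\delta_t\le\delta$. Then $\|\bar s-\beta\|_\infty\le\sigma\zeta/(4n)$. For $i\in N\setminus S$, the value $\beta_i$ is an endpoint of $I_i$. Hence the active vectors with $s_i\ne\beta_i$ have total weight at most $\zeta/(4n)$ in $\bar s$.

Let $\mathcal A$ be the set of active vectors that agree with $\beta$ outside $S$. It has weight at least $1-\zeta/4$. Renormalizing gives $s'\in\operatorname{conv}\mathcal A$ with $\|s'-\bar s\|_\infty\le\zeta/2$, and therefore $\|s'-\beta\|_\infty<\zeta$. By genericity, the restrictions to $S$ of the vectors in $\mathcal A$ affinely span $\mathbb R^S$. So $\beta$ is an affine combination of active vectors, which also holds if $S$ is empty. It follows that $J^*\le L(w_t,\beta)=J_t(w_t)$. Thus $\delta_t=0$ and $\epsilon_t=0$, which contradicts lateness. □

PROOF THEOREM 2. By Lemma 6, the iterations with $\epsilon_t>\epsilon_*$ satisfy

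$$\mathbf E\,T(\epsilon_*)\le C(\kappa\log m+\kappa^4).\tag{13}$$

It remains to count the late iterations. Let $n=\lceil24q^2\kappa\rceil$.

*Samples with large $N$.* Lemma 5 with $\ell=6qD$ and $x=2q$ gives $\mathbf E(2q)^{|N|}\le e^{16q^2\kappa}\le2^n$. Hence

$$\mathbf E\big[q^{|N|}\,\mathbf 1[|N|>n]\big]\le2^{-n}\,\mathbf E(2q)^{|N|}\le1.\tag{14}$$

By Lemma 9(a), these samples contribute at most 1 to the expected number of late iterations.

*One scale.* Fix $0<\delta\le\epsilon_*$, and let $X_i=32n^3D\,\omega_i(\delta)^2/(\sigma^2m\delta)$. Lemma 7 gives

$$\Pr(X_i>x)\le\frac{2048\,n^3\rho D}{\sigma^2x}.$$

If $|N|\le n$, parts (a) and (b) of Lemma 9 yield

$$Y(\delta)\le1+\sum_{i\in N}\min(q^n,X_i)\le1+n+\sum_{i=1}^m\big(\min(q^n,X_i)-1\big)_+ .$$

Consequently

$$\mathbf E\big[Y(\delta)\,\mathbf 1[|N|\le n]\big]\le1+n+m\int_1^{q^n}\frac{2048\,n^3\rho D}{\sigma^2x}\,dx\le C\kappa^5.\tag{15}$$

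*The number of scales.* By Lemma 8 we can choose $\zeta=e^{-C\kappa^2}$ so that, with probability at least $1-q^{-n}$, either $|N|>n$ or the sample is $\zeta$-generic. Next, $\rho m^2\epsilon_*\le1$, so Lemma 7 gives

$$\Pr\Big(\max_i\omega_i(2^{-k}\epsilon_*)>\frac{\sigma\zeta}{4n}\Big)\le\frac{1024\,n^2}{\sigma^2\zeta^2}\,2^{-k}.$$

This is at most $q^{-n}$ for a suitable integer $k\le C\kappa^2$.

Among samples with $|N|\le n$, these two exceptional events contribute at most $2q^{-n}q^n=2$ to the expectation, by Lemma 9(a). Outside them, Lemma 9(c) shows that every late iteration has $\delta_t>2^{-k}\epsilon_*$. It is then counted in $Y(2^{-j}\epsilon_*)$ for some $0\le j<k$. By (14) and (15), the expected number of late iterations is at most $3+Ck\kappa^5\le C\kappa^7$. Adding (13) proves (7).

*The linear rate.* By Lemma 6, the expected number of iterations with $\epsilon_t>\max(\epsilon,\epsilon_*)$ is at most $C\kappa\log(2+G^2/(\lambda\epsilon))+C\kappa^4$. All other iterations with $\epsilon_t>\epsilon$ are late.

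Both $w_t$ and $w^*$ lie in the ball of radius $G/\lambda$ about the origin, on which $J$ is $2G$-Lipschitz. For late $t$ we have $\delta_t\le\epsilon_*\le G^2/\lambda$, so (3) gives

$$\epsilon_t\le\delta_t+2G\sqrt{2\delta_t/\lambda}\le4G\sqrt{\delta_t/\lambda}.$$

Thus $\epsilon_t>\epsilon$ implies $\lambda\epsilon^2/(16G^2)<\delta_t\le\epsilon_*$. This range meets at most $C\log(2+G^2/(\lambda\epsilon))$ dyadic scales. Applying (15) to each of them and adding (14) proves (8). □

PROOF COROLLARY 3. For regression, condition on the instances. For classification, condition on the labels and directions, and set $z_i=Gy_ix_i/\|x_i\|$ and $\tau_i=G/\|x_i\|$. Then $\tau_i\in[1,2]$, and its density at $\tau$ is at most $\rho/\tau^2\le\rho$. In both cases Theorem 2 applies conditionally. □

PROOF PROPOSITION 4. (a) Let $\eta=m^{-1/2}$. By [11], the empirical distribution function of the $\tau_i$ is uniformly within $\eta$ of the true one with probability at least $1-2e^{-2m\eta^2}>\frac12$. Assume this event. Every subgradient of $R$ at $w\in[0,1]$ is then within $2\eta$ of $2w-1$, and the sample mean $\bar\tau$ is within $\eta$ of $\frac12$. The first cut is $\bar\tau-w$, so $w_1=\bar\tau$.

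Let $[u_t,v_t]$ be the dyadic interval of length $2^{-t}$ that contains $\frac13$. The point $\frac13$ divides it in the ratio $1:2$ or $2:1$. We show by induction that two adjacent points $u<v\le\bar\tau$ among $w_0,\dots,w_t$ lie within $4t\eta$ of $u_t$ and $v_t$. This holds for $t=1$. Assume it for some $t$ with $100(t+1)\eta\le2^{-t}$.

On $[u,v]$ the zero cut lies below the first cut. By convexity, $R_{t+1}$ is therefore the maximum of the cuts at $u$ and $v$ on this interval. If their slopes are $a$ and $a'$, they cross at the point $x$ given by

$$(a'-a)\Big(x-\frac{u+v}2\Big)=\frac{a+a'}2(v-u)-\big(R(v)-R(u)\big).$$

The right side has absolute value at most $4\eta(v-u)$, and $a'-a\ge2(v-u)-4\eta\ge v-u$. So $x$ is within $4(t+1)\eta$ of $(u_t+v_t)/2$. It follows that

$$x+a\le\frac{u_t+v_t}2+2u_t-1+12(t+1)\eta\le-2^{-t-1}+12(t+1)\eta<0,$$

and in the same way $x+a'>0$. Thus $w_{t+1}=x$, which completes the induction step.

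Since $x-u>2\eta$, the function $R$ is not affine on $[u,x]$, and hence $\epsilon_{t+1}>0$. The condition on $t$ holds up to $t=(\frac12-o(1))\log_2m$.

(b) Here $w_i^*=\min(\tau_i,D)$ with $D=1/(\lambda m)$. So $S=\{i:\tau_i\le D\}$ and $\mathbf E|S|=\min(m,\kappa-1)$. At $t=T(0)$ the vector $-\lambda mw^*$ is a convex combination of at most $t+1$ points of $\Sigma^m$. Its restriction to $S$ is $-\tau_S/D$. Almost surely this lies in none of the finitely many proper affine subspaces spanned by points of $\Sigma^S$. Hence $T(0)\ge|S|$ almost surely. □
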